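# Near-Exact ℓ₁-Certified Robustness under Box Constraints by Sampling Outside the Noise Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Voráček and Hein (2023) used the image domain $[0,1]^d$ to improve the $\ell_1$-certificates of classifiers smoothed with uniform or splitting noise of magnitude $\lambda$. In high dimension their radius stays below $2\lambda\ln 2$, however robust the smoothed classifier is. We show that their theorem is level zero of a hierarchy of certificates which converges to the exact worst case, with the classifier and the noise unchanged. Level one raises the largest certifiable radius by a factor of $2.42$, and higher levels raise it without bound. For every base classifier, level $k$ can be computed to any fixed accuracy from $O((1+d/\lambda)^k\log^3 d)$ evaluations when the radius is $O(\lambda)$. We prove a lower bound for all black-box certifiers that matches this up to the logarithmic factor.

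## 1. Introduction

A robustness certificate proves that no small change of an input alters a prediction. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) obtains certificates by replacing a base classifier $f:\mathbb R^d\to[0,1]$ with its average $h$ under noise and predicting $H=[\![h>1/2]\!]$. For the $\ell_1$-threat model, the standard choices are uniform noise on $[-\lambda,\lambda]^d$ (Lee et al., 2019; Yang et al., 2020) and splitting noise (Levine & Feizi, 2021). For both, with independent coordinates, Voráček & Hein (2023) proved

$$h(y)\ \ge\ h(x)-1+\Big(1-\frac1{2\lambda}\Big)^{\|x-y\|_1},\qquad x,y\in[0,1]^d. \tag{1}$$

They also gave a refinement depending on $x$, which is optimal if only $h(x)$ is known. To our knowledge these remain the strongest efficient black-box $\ell_1$-certificates for these classifiers. Once $d\ge4\lambda$, neither reaches the radius $2\lambda\ln2$, even for a constant $f$. Better estimation of $h(x)$ (Voráček, 2024) does not change this.

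A larger radius therefore requires more information about $f$. Earlier work has collected it in three ways:

- Estimate derivatives of a Gaussian-smoothed classifier (Mohapatra et al., 2020; Levine et al., 2020).
- Sample from a second distribution (Li et al., 2022). This is exact if its support is the unknown decision region.
- Sample from many distributions (Ettedgui et al., 2022). This approximates the exact certificate, but the general construction uses exponentially many distributions in $d$.

From the last two we take the idea that certification and smoothing may use different distributions. We ask where $f$ should be evaluated, and how often.

**Definition 1.1.** Given $x\in[0,1]^d$ and $r>0$, let $\mathcal Y=\{y\in[0,1]^d:\|y-x\|_1\le r\}$ and $h^*=\min_{\mathcal Y}h$. Fix $\alpha\in(0,1/2)$. A *certifier* is a randomized algorithm that adaptively evaluates $f$ and outputs $L$ with $\mathbb P(L>h^*)\le\alpha$ for every $f$. It *certifies radius $r$* when $L>1/2$. It has *slack* $\epsilon$ if also $\mathbb P(L<h^*-\epsilon)\le\alpha$ for every $f$.

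**Contributions:** We extend (1) and its refinement to a hierarchy of explicit certificates (Theorems 2.3 and 2.5). Our main result, Theorem 2.6, attains any fixed slack for every base classifier with polynomially many evaluations when $r=O(\lambda)$. Theorem 2.9 shows that the degree of the polynomial is optimal. It also quantifies the value of the box constraints: a slack that costs about $(d/\lambda)^k$ evaluations with them costs $\Omega(d^k)$ without them.

### 1.1. Notation

We assume $\lambda>1/2$ and put
$$\kappa=\frac1{2\lambda},\qquad \beta=-\ln(1-\kappa),\qquad\theta=\kappa r,\qquad V_k=\sum_{j=0}^k\binom dj\kappa^j .$$
Then $2\lambda-1\le1/\beta\le2\lambda$ and $V_k\le e\max(1,\kappa d)^k$. The Poisson distribution function is $\Pi_k(t)=e^{-t}\sum_{j\le k}t^j/j!$, and $\theta_k$ solves $\Pi_k(\theta_k)=1/2$. Thus $\theta_0=\ln2$, $\theta_1\approx1.678$, $\theta_2\approx2.674$ and $\theta_k\to\infty$. We write $[\![\cdot]\!]$ for indicators and $t_+=\max(t,0)$. All functions and sets are measurable. Appendix E states the standard inequalities we use.

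## 2. Randomized Smoothing

We certify class 1 of a binary classifier. Several classes are treated in Section 2.4.

### 2.1. Mathematics of the Hierarchy

Following Levine & Feizi (2021), we generate the noise from independent *cuts* $s_1,\dots,s_d$, uniform on $[0,2\lambda)$. Coordinate $i$ of the noisy version of $y\in[0,1]^d$ is
$$s_i-\lambda+2\lambda[\![s_i<y_i]\!]\quad\text{(uniform)},\qquad \min(s_i,1)+[\![s_i<y_i]\!]\quad\text{(splitting)}.$$
The first expression is uniform on $[y_i-\lambda,y_i+\lambda)$. Both depend on $y$ only through the bits $[\![s_i<y_i]\!]$, so we treat the two noises together.

Call $i$ *active* if $s_i<1$. For a set $S$ of active coordinates, let $z(s,S)$ be the noisy version of $x$ with the bits in $S$ flipped. Put
$$I_i(y)=[\min(x_i,y_i),\max(x_i,y_i)),\qquad D_y=\{i:s_i\in I_i(y)\}.$$
Then $h(y)=\mathbb Ef(z(s,D_y))$. Each $i$ belongs to $D_y$ independently with probability $q_i=\kappa|y_i-x_i|$. *Level $k$* retains the outcomes with at most $k$ flips:
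$$h_k(y)=\mathbb E\big[f(z(s,D_y))[\![|D_y|\le k]\!]\big],\qquad h_k^*=\min_{\mathcal Y}h_k,\qquad \tau_k=\max_{y\in\mathcal Y}\mathbb P(|D_y|>k).$$

**Proposition 2.1.** *For every $f$ and $k$,*
$$h(x)-\tau_0\le h_0^*\le h_1^*\le\dots\le h_d^*=h^*,\qquad h^*-h_k^*\le\tau_k\le\frac{\theta^{k+1}}{(k+1)!}.$$

*Proof.* Since $0\le f\le1$, the values $h_k(y)$ increase with $k$. For the same reason, $h(x)-h_0(y)\le\mathbb P(D_y\neq\emptyset)$ and $h(y)-h_k(y)\le\mathbb P(|D_y|>k)$. The last inequality is a union bound, using $\sum_{|S|=j}\prod_{i\in S}q_i\le\theta^j/j!$. □

The number $1-\tau_0$ is the smallest relative overlap of two noise cubes. Hence $h(x)-\tau_0$ is exactly the refined certificate of Voráček & Hein (2023, Proposition 2.1 and Theorem 2.8).

### 2.2. Box Constraints at Every Level

We first derive explicit bounds.

**Proposition 2.2.** *We have $\tau_k\le1-\Pi_k(\beta r)$.*

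*Proof.* Let $N_i$ be independent Poisson variables with means $\beta\delta_i$, where $\delta_i=|y_i-x_i|$. The box gives $\delta_i\le1$, so by concavity $\mathbb P(N_i\ge1)=1-(1-\kappa)^{\delta_i}\ge\kappa\delta_i$. Thus $|D_y|$ is stochastically dominated by $\sum_iN_i$, which is Poisson with mean at most $\beta r$. □

For $t\in[0,1)^S$, define the *slice error* $\operatorname{err}(S,t)=1-\mathbb E[f(z(s,S))\mid s_S=t]$. It is the error rate of $f$ when the coordinates in $S$ are pinned outside the noise support and the others receive the usual noise. Its total excess over a threshold $u\ge0$ is
$$\Delta_k(u)=\sum_{|S|\le k}\kappa^{|S|}\int_{[0,1)^S}(\operatorname{err}(S,t)-u)_+\,dt,$$
where $S=\emptyset$ contributes $(1-h(x)-u)_+$.

**Theorem 2.3.** *For every $f$, $k\ge0$ and $u\ge0$,*
$$h^*\ \ge\ h_k^*\ \ge\ 1-\tau_k-u\sum_{j=0}^k\frac{\theta^j}{j!}-\Delta_k(u),
\qquad\text{where}\quad 1-\tau_k\ge\Big(1-\frac1{2\lambda}\Big)^r\sum_{j=0}^k\frac{(\beta r)^j}{j!}.$$

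*Proof.* Let $y\in\mathcal Y$. Enlarging the event $D_y=S$ to $D_y\supseteq S$ gives
$$\mathbb P(|D_y|\le k)-h_k(y)=\sum_{|S|\le k}\mathbb E\big[(1-f(z(s,S)))[\![D_y=S]\!]\big]\le\sum_{|S|\le k}\kappa^{|S|}\int_{\prod_{i\in S}I_i(y)}\operatorname{err}(S,t)\,dt.$$
The right side is at most $u\sum_{|S|\le k}\prod_{i\in S}q_i+\Delta_k(u)$, which proves the first claim. The second is Proposition 2.2. □

For $k=u=0$ we recover (1). Since $\theta\le\beta r$, we also obtain a formula for the radius.

**Corollary 2.4** (of Theorem 2.3)**.** *If all slice errors with $|S|\le k$ are at most $u$, then $H$ is robust at $x$ with radius $t/\beta$ whenever*
$$(e^{-t}-u)\sum_{j=0}^k\frac{t^j}{j!}>\frac12 .$$

The greedy perturbation of Voráček & Hein also gives the exact value of $\tau_k$.

**Theorem 2.5.** *Let $r\le\sum_i\max(x_i,1-x_i)$, and let $k=0$ or $r\ge2\lambda k+2$. Order the coordinates by decreasing $\max(x_i,1-x_i)$. Move each in turn towards its farther endpoint, as far as the box and the remaining budget allow. The resulting point attains $\tau_k$.*

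*Proof.* See Appendix A. □

### 2.3. Near-Exact Certification of Every Classifier

The explicit bound of Theorem 2.3 need not approach $h^*$. The values $h_k^*$ do, but each is the minimum of an unknown nonconvex function of $d$ variables. Tabulating $f(z(s,S))$ for all active sets with $|S|\le k$ costs $V_k$ evaluations on average for one cut vector $s$. Our main result is that $O(\log^3d)$ suitably correlated cut vectors determine the minimum.

**Theorem 2.6.** *For every $\theta>0$ and $\eta\in(0,1)$ there is a constant $C=C(\theta,\eta)$, bounded for bounded $\theta$, with the following property. For all $d$, $\lambda$, $k$, $x$ and $f$, and for $r=2\lambda\theta$, the algorithm of Appendix B makes at most*
$$C\,V_k\ln^3(2d)\ln(1/\alpha)$$
*evaluations of $f$ and returns $\hat h$ with $\mathbb P(|\hat h-h_k^*|>\eta)\le\alpha$. In particular, $L=\hat h-\eta$ is a certifier with slack $\tau_k+2\eta$.*

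*Proof.* See Appendix B. □

By Proposition 2.1, $\tau_k\to0$ uniformly in $d$ and $\lambda$. Hence, for fixed $\epsilon>0$, polynomially many evaluations certify every radius $r=O(\lambda)$ at which $h^*>1/2+\epsilon$.

### 2.4. Multiclass Classification

For a candidate class $A$ and a competitor $B$, apply the results to $(1+f_A-f_B)/2$. Its smoothed value exceeds $1/2$ exactly when $A$ beats $B$. All competitors can share the same evaluations, with $\alpha$ divided among them.

### 2.5. Implementation and Failure Probability

Theorem 2.3 has a simple implementation that needs no optimization.

> **Algorithm 1** (explicit certificate at level $k$, with parameters $u,n_1,n_2$)
>
> 1. For $j=1,\dots,n_1$, draw $S$ with $|S|\le k$ with probability $\kappa^{|S|}/V_k$, and draw $t$ uniformly from $[0,1)^S$. Estimate $\operatorname{err}(S,t)$ by the mean $E_j$ of $n_2$ independent samples. Set $X_j=(E_j-u)_+$.
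> 2. Set $\hat\Delta=\frac{2V_k}{n_1}\big(\sum_jX_j+\ln\frac1\alpha\big)$.
> 3. Return $L=\Pi_k(\beta r)-u\sum_{j\le k}\theta^j/j!-\hat\Delta$.

**Proposition 2.7.** *With probability at least $1-\alpha$, Algorithm 1 gives $L\le h^*$ for all $r$ simultaneously. Suppose that the slice errors with $|S|\le k$ are at most $u-\eta$, and take*
$$n_1=\lceil2V_k\ln(1/\alpha)/\eta\rceil,\qquad n_2=\lceil\ln(n_1/\alpha)/(2\eta^2)\rceil .$$
*Then $\hat\Delta\le\eta$ with probability at least $1-\alpha$.*

*Proof.* By Jensen's inequality, $\mathbb EX_1\ge\Delta_k(u)/V_k$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp(n_1\mathbb EX_1/2-\sum_jX_j)\le1$. Markov's inequality gives $\hat\Delta\ge\Delta_k(u)$ with probability at least $1-\alpha$, and Theorem 2.3 applies. For the second claim, Hoeffding's inequality gives $\mathbb P(X_j>0)\le\alpha/n_1$ for each $j$. □

The algorithm of Theorem 2.6 also searches through $\exp(O(\log^3d))$ candidates, without further evaluations of $f$. There is an obstacle to making it run in polynomial time.

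**Proposition 2.8.** *Suppose a polynomial-time certifier has slack $0.1$ for uniform noise with $\lambda=1$ and $r=2$. Then a bounded-error polynomial-time algorithm, given a graph and $p$, distinguishes graphs with a $p$-clique from graphs whose $p$-vertex subgraphs all have edge density at most $0.01$.*

*Proof.* See Appendix D. □

Manurangsi (2026, Theorem 1) excludes deterministic polynomial-time algorithms for this problem unless 3SAT can be solved in time $O(2^{n^{1-\gamma}})$ for some $\gamma>0$.

### 2.6. Influence of the Number of Evaluations

**Theorem 2.9.** *Let $k\ge1$, $\eta>0$ and $c=(1+2\theta+8\theta^2/\eta)^{-1}$, and assume $c\kappa d\ge1$. Put $\pi=1-\Pi_{k-1}(\theta)$. If $x\in\{0,1\}^d$, one may take $\pi=\tau_{k-1}$ instead. Every certifier with at most $n$ evaluations satisfies, for every $f$,*
$$\mathbb P(L>1-\pi+\eta/2)\le\alpha+n(c\kappa d)^{-k}.$$
*In particular, slack $\pi-\eta$ requires $n\ge(1-2\alpha)(c\kappa d)^k$.*

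*For uniform noise without box constraints, where $\mathcal Y$ is the whole $\ell_1$-ball, this holds for $\pi=1-\Pi_{k-1}(\theta)$ with $cd$ in place of $c\kappa d$.*

*Proof.* See Appendix C. □

**Corollary 2.10** (of Theorems 2.6 and 2.9)**.** *Fix $\theta,\eta,\alpha$ and $k\ge1$, and let $d/\lambda$ be sufficiently large. If $x\in\{0,1\}^d$ and $\tau_k+2\eta\le\epsilon\le\tau_{k-1}-\eta$, the optimal number of evaluations for slack $\epsilon$ is*
$$\Omega\big((d/\lambda)^k\big)\qquad\text{and}\qquad O\big((d/\lambda)^k\log^3d\big).$$
*For arbitrary $x$, the same holds if $1-\Pi_k(\beta r)+2\eta\le\epsilon\le1-\Pi_{k-1}(\kappa r)-\eta$.*

The optimal exponent is thus a step function of the slack. The largest certifiable radius behaves in the same way.

**Corollary 2.11.** *Fix $k\ge0$, $\alpha$ and $\xi\in(0,\theta_k)$, and let $d/\lambda\to\infty$.*

1. *With $O((d/\lambda)^k\log(d/\lambda))$ evaluations, Algorithm 1 certifies radius $(2\lambda-1)(\theta_k-\xi)$ with probability at least $1-\alpha$, provided the slice errors with $|S|\le k$ are below a positive constant depending only on $k$ and $\xi$.*
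2. *With $o((d/\lambda)^{k+1})$ evaluations, any certifier certifies radius $2\lambda(\theta_k+\xi)$ with probability at most $\alpha+o(1)$, for every $f$ and $x$.*

*Proof.* For the first part, choose $\eta>0$ with $\Pi_k(\theta_k-\xi)-2\eta e^{\theta_k}-\eta>1/2$ and apply Proposition 2.7 with $u=2\eta$. For the second, apply Theorem 2.9 at level $k+1$ with $\theta=\theta_k+\xi$ and $\eta=2\pi-1>0$. □

In particular, the limit $2\lambda\ln2$ of (1) holds asymptotically for all certifiers with $o(d/\lambda)$ evaluations.

## 3. Numerical Examples

The following numbers are evaluations of our formulas. We have not run experiments on trained networks.

The table lists the supremum of the values $t$ allowed by Corollary 2.4, so the radius is $t/\beta$. The column $k=0$ is Corollary 2.7 of Voráček & Hein (2023) with $h(x)=1-u$.

| error bound $u$ | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
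| 0 | 0.69 | 1.68 | 2.67 |
| 0.01 | 0.67 | 1.60 | 2.42 |
| 0.10 | 0.51 | 1.08 | 1.39 |
| 0.25 | 0.29 | 0.56 | 0.66 |

Comparing along a row presumes that pinning $k$ pixels barely raises the error rate. This holds for uniform noise and $f(z)=[\![\sum_i(z_i-x_i)\le a\sqrt d]\!]$. For fixed $a$, $k$ and $\lambda$, the central limit theorem makes all its slice errors equal to $1-h(x)+o(1)$ as $d\to\infty$. The validity of Algorithm 1 needs no such assumption.

For a finite sample, take the CIFAR-10 dimension $d=3072$, with $\lambda=6.92$ and $\alpha=0.001$. The previous certificates stay below radius $9.6$ even if $h(x)=1$ is known exactly. Run Algorithm 1 with $k=1$, $u=0$, $n_1=10^5$ and $n_2=1$. If all evaluations return 1, then $\hat\Delta<0.031$. Since $\Pi_1(21\beta)>0.533$, it certifies radius $21$.

## 4. Conclusions

Evaluating the base classifier with a few coordinates outside the noise support gives near-exact $\ell_1$-certificates for an unchanged smoothed classifier. The number of evaluations required is $(d/\lambda)^k$ up to a factor $O(\log^3d)$, where the slack determines $k$. Whether that factor can be removed is open. The constant in our proof of Theorem 2.6 is at least exponential in $1/\eta$, so Algorithm 1 is the candidate for practical use. Its gain on trained networks remains to be measured.

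## A. Proof of Theorem 2.5

We use majorization of Bernoulli probabilities, as in Gleser (1975). The tail $\mathbb P(|D_y|>k)$ increases in each $q_i$, so we may assume $\sum_iq_i=\theta$. Fix $i\ne j$ and let $N=|D_y\setminus\{i,j\}|$. Then
$$\mathbb P(|D_y|>k)=\mathbb P(N>k)+(q_i+q_j)\mathbb P(N=k)-q_iq_j\big(\mathbb P(N=k)-\mathbb P(N=k-1)\big).$$
The last bracket is nonnegative. For $k=0$ this is clear. Otherwise $\mathbb EN\ge\theta-2\kappa\ge k$, so by Darroch's theorem $N$ is unimodal with every mode at least $k$.

Moving $q_i$ and $q_j$ closer at a fixed sum therefore cannot increase the tail. A vector majorized by another arises from it by finitely many such moves and a permutation (Hardy et al., 1934).

Finally, the $j$ largest entries of a feasible $q$ sum to at most $\theta$, and to at most the sum of the $j$ largest numbers $\kappa\max(x_i,1-x_i)$. The greedy vector attains the smaller of these two bounds for every $j$, so it majorizes $q$. □

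## B. Proof of Theorem 2.6

We replace the law of the cuts by a random sparse version, under which only few perturbations need to be examined. The main work is to show that this creates no attacks stronger than the true ones.

Several ingredients are known techniques. Sparsification is analogous to testing for dense subgraphs on a vertex sample (Goldreich et al., 1998). Lemma B.1 uses shifting (Hochbaum & Maass, 1985). Lemma B.2 uses the argument of Hoeffding (1963) for U-statistics. The net is Maurey's, as in Barman (2015). Lemma B.3 adapts the duality proof of the Green–Tao dense model theorem (Reingold et al., 2008; Gowers, 2010).

Put $T=\theta+1$. Choose integers $g\ge3$ and $K\ge1$, and a number $\gamma>0$, such that
$$\frac{4T}{g-1}+2\sum_{j>K}\frac{(2T)^j}{j!}+\sqrt{\gamma T}+12\gamma Te^{2T}\le\eta. \tag{2}$$
In particular, $6\gamma T\le1$. Implied constants below depend only on $\eta$ and an upper bound for $\theta$.

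Let $\mu_i$ be the uniform law of $s_i$, and let $\mu=\bigotimes_i\mu_i$. For a set belonging to a single coordinate $i$, we drop the index of the measure. Put $F(s,S)=f(z(s,S))[\![|S|\le k]\!]$. For a family $A=(A_i)_i$ of subsets of $[0,1)$ and a product law $\nu$, define
$$|A|_\nu=\sum_i\nu_i(A_i),\qquad G_\nu(A)=\mathbb E_{s\sim\nu}F(s,\{i:s_i\in A_i\}).$$
Then $h_k(y)=G_\mu(I(y))$, and a union bound gives
$$|G_\nu(A)-G_\nu(A')|\le|A\triangle A'|_\nu. \tag{3}$$
Shrinking $y$ towards $x$ and applying (3) yields
$$h_k(y)\ge h_k^*-(|I(y)|_\mu-\theta)_+\qquad\text{for all }y\in[0,1]^d. \tag{4}$$

### B.1. Discretization

For a *shift* $b\in\{0,\dots,g-1\}$ and $\ell\ge0$, put
$$t_\ell=g^{\,b-\ell g},\qquad B_{i,\ell}=\{t\in[0,1):t_{\ell+1}<\kappa|t-x_i|\le t_\ell\}.$$
Call $q\in(0,1]$ *forbidden* if $q\in(t_{\ell+1},gt_{\ell+1}]$ for some $\ell\ge0$. The exponents $b-(\ell+1)g$ run through the negative integers exactly once, so each $q$ is forbidden for exactly one shift.

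Let $y_i\in[0,1]$ be such that $q=\kappa|y_i-x_i|$ is a positive multiple of $1/(gd)$ and is not forbidden. Then $gt_{\ell+1}<q\le t_\ell$ for some $\ell$. We call $a=I_i(y)\cap B_{i,\ell}$ an *atom* of coordinate $i$. A set $B_{i,\ell}$ that contains an atom is a *band*.

There are at most $M=2gd^2$ atoms, and hence at most $M$ bands. An atom $a$ in the band $B=B_{i,\ell}$ satisfies
$$\mu(a)=q-t_{\ell+1}\ge(g-1)t_{\ell+1}\ge g^{-g}\mu(B), \tag{5}$$
because $\mu(B)\le2t_\ell=2g^gt_{\ell+1}$. A *configuration* is a set of atoms with at most one in each band. We identify it with the family of its coordinatewise unions.

**Lemma B.1.** *(i) For some shift there is a configuration $A^*$ with $|A^*|_\mu\le\theta$ and $G_\mu(A^*)\le h_k^*+2T/g$.*

*(ii) For every shift and every configuration $A$,*
$$G_\mu(A)\ge h_k^*-(|A|_\mu-\theta)_+-\frac{4|A|_\mu}{g-1}.$$

*Proof.* (i) Start from $I(y)$ for a minimizer $y\in\mathcal Y$ of $h_k$. Rounding each $q_i$ down to a multiple of $1/(gd)$ removes mass at most $1/g$. For some shift, the coordinates with forbidden values carry mass at most $\theta/g$, and we remove them. Replacing each remaining interval by its atom removes at most a further $\theta/g$. Now apply (3).

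(ii) If coordinate $i$ has no atom in $A$, put $y_i=x_i$. Otherwise take its atom $a$ with the smallest $\ell$, and let $y_i$ be the value defining $a$. Then $A_i\triangle I_i(y)\subseteq\{t:\kappa|t-x_i|\le t_{\ell+1}\}$, which has mass at most $2\mu(a)/(g-1)$ by (5). Hence $|A\triangle I(y)|_\mu\le2|A|_\mu/(g-1)$. Apply (3) and (4). □

### B.2. The Algorithm

For each coordinate $i$, its bands and their common complement partition $[0,2\lambda)$ into *cells*. The integers $m$ and $n$ are chosen below.

> **Algorithm 2** (one run)
>
> For each shift:
>
> 1. Draw independent cuts $\zeta_i^j\sim\mu_i$ for $i\le d$ and $j\in\mathbb Z_m$. Let $\hat\mu_i=\frac1m\sum_j\mu_i(\,\cdot\mid\text{cell of }\zeta_i^j)$ and $\hat\mu=\bigotimes_i\hat\mu_i$.
> 2. Draw $n$ independent cut vectors from $\hat\mu$. For each, evaluate $f(z(s,S))$ on all active sets with $|S|\le k$.
> 3. Call a configuration $A$ a *candidate* if all its atoms have positive $\hat\mu$-mass and $|A|_{\hat\mu}\le\theta+\gamma$. For each candidate, estimate $G_{\hat\mu}(A)$ by its empirical mean over the $n$ vectors.
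>
> Return the smallest estimate over all shifts and candidates.

The empty configuration is always a candidate. On a band $B$, the law $\hat\mu_i$ has constant density $\omega_B=N_B/(m\mu(B))$ with respect to $\mu_i$, where $N_B$ counts the cuts $\zeta_i^j$ in $B$. By (5), an atom of positive $\hat\mu$-mass has mass at least $g^{-g}/m$. Hence each shift has at most
$$(M+1)^{Tg^gm} \tag{6}$$
candidates.

**Lemma B.2.** *(i) If a fixed function $\Psi$ of the cuts takes values in an interval of length $R$, then*
$$\mathbb P(|\mathbb E_{\hat\mu}\Psi-\mathbb E_\mu\Psi|>R\gamma)\le2e^{-2m\gamma^2}.$$

*(ii) If fixed numbers $0\le\phi_B\le\mu(B)$ have sum at most $T$, then*
$$\mathbb P\Big(\sum_B\omega_B\phi_B>\sum_B\phi_B+\gamma\Big)\le e^{-m\gamma^2/(3T)}.$$

*Proof.* (i) Let $\bar\Psi$ be the conditional expectation of $\Psi$ under $\mu$, given the cells of all coordinates. Then $\mathbb E_{\hat\mu}\Psi$ is the average over $(l_1,\dots,l_d)\in\mathbb Z_m^d$ of
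$$\frac1m\sum_{j\in\mathbb Z_m}\bar\Psi\big(\zeta_1^{l_1+j},\dots,\zeta_d^{l_d+j}\big).$$
For fixed $(l_i)$, the $m$ terms use disjoint cuts. They are therefore independent, each with mean $\mathbb E_\mu\Psi$. Convexity of the exponential and Hoeffding's lemma give $\mathbb E\exp(t(\mathbb E_{\hat\mu}\Psi-\mathbb E_\mu\Psi))\le\exp(t^2R^2/(8m))$ for all real $t$. Markov's inequality with $t=\pm4m\gamma/R$ proves the claim.

(ii) The variable $m\sum_B\omega_B\phi_B=\sum_BN_B\phi_B/\mu(B)$ is a sum of independent $[0,1]$-valued contributions, one from each $\zeta_i^j$. Its mean is at most $mT$. Apply the Chernoff bound. □

### B.3. A Polynomial Representation

Let $\nu\in\{\mu,\hat\mu\}$. For atoms $a_1,\dots,a_j$ belonging to distinct coordinates, which form a set $S$, define
$$c_\nu(a_1,\dots,a_j)=\mathbb E\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(s,U).$$
Here the cuts are independent, uniform on the given atoms for $i\in S$, and distributed as $\nu_i$ for $i\notin S$. Set $c_\nu=0$ if a coordinate repeats. The coefficients are symmetric and satisfy $|c_\nu|\le2^j$. The integrand lies in an interval of length $2^j$.

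For a vector $v$ indexed by atoms, put
$$P_\nu(v)=\sum_{j\ge0}\frac1{j!}\sum_{a_1,\dots,a_j}c_\nu(a_1,\dots,a_j)\,v_{a_1}\cdots v_{a_j}.$$
Möbius inversion gives $F(s,D)=\sum_{S\subseteq D}\sum_{U\subseteq S}(-1)^{|S\setminus U|}F(s,U)$. Within each coordinate the atoms of a configuration are disjoint, and $\nu_i$ has constant density on each atom. Taking expectations therefore gives, for every configuration $A$,
$$G_\nu(A)=P_\nu\big((\nu(a)[\![a\in A]\!])_a\big). \tag{7}$$

### B.4. The Good Event

Let $\mathcal W$ consist of the vectors $\pm\mathbf 1$ and all vectors $\pm2^{-j}c_\mu(a_1,\dots,a_{j-1},\cdot)$ with $1\le j\le K$. Their entries lie in $[-1,1]$, and $|\mathcal W|\le2(M+1)^K$.

By Hoeffding's inequality and a union bound over atoms, every $w\in\operatorname{conv}\mathcal W$ is within $\gamma$ in sup norm of some average of $\lceil2\gamma^{-2}\ln(4M)\rceil$ members of $\mathcal W$. Subtract $\gamma\mathbf1$ from all such averages and call the resulting set $\mathcal N$. It does not depend on $\hat\mu$, and $\ln|\mathcal N|=O(\ln^2(2d))$. Every $w\in\operatorname{conv}\mathcal W$ has some $w'\in\mathcal N$ with
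$$w-2\gamma\mathbf1\le w'\le w. \tag{8}$$

Call a band $B$, and its atoms, *light* if $\mu(B)\le\gamma$ and *heavy* otherwise. Let $\mathcal Q$ be the polytope of vectors $v\ge0$ supported on light atoms with $\sum_{a\subseteq B}v_a/\mu(a)\le1$ for each band $B$. Its support function is
$$\sigma(w)=\max_{v\in\mathcal Q}\langle w,v\rangle=\sum_{B\text{ light}}\phi_B(w),\qquad \phi_B(w)=\max_{a\subseteq B}\,(w_a\mu(a))_+ ,$$
and is nondecreasing in $w$. For each shift, consider the following events.

- **(E1)** $|c_{\hat\mu}-c_\mu|\le2^j\gamma$ on all tuples of length $0\le j\le K$.
- **(E2)** $|\omega_B-1|\le\gamma$ for all heavy bands.
- **(E3)** $\sum_{B\text{ light}}\omega_B\phi_B(w')\le\sigma(w')+\gamma$ for all $w'\in\mathcal N$ with $\sigma(w')\le T$.
- **(E4)** If this is the shift of $A^*$, then $|A^*|_{\hat\mu}\le\theta+\gamma$ and $G_{\hat\mu}(A^*)\le G_\mu(A^*)+\gamma$.
- **(E5)** All estimates in step 3 have error at most $\gamma$.

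For (E1), apply Lemma B.2(i) to the integrand of $c_\nu$ after averaging over $s_S$. For (E2), apply the Chernoff bound to $N_B$. For (E3) and (E4), apply Lemma B.2. The probability that one of these four events fails is at most
$$2\big((M+1)^K+1\big)e^{-2m\gamma^2}+2Me^{-m\gamma^3/3}+(|\mathcal N|+1)e^{-m\gamma^2/(3T)}.$$
Some $m=O(\ln^2(2d))$ makes this at most $1/(8g)$.

Conditionally on $\hat\mu$, Hoeffding's inequality and (6) show that (E5) fails with probability at most $1/(8g)$ for some $n=O(m\ln(2d))=O(\ln^3(2d))$. With probability at least $3/4$, all five events thus hold for all shifts. Assume that they do.

### B.5. From Candidates to True Perturbations

Fix a shift and a candidate $A$. Put $\hat v_a=\hat\mu(a)[\![a\in A]\!]$, so that $\|\hat v\|_1\le\theta+\gamma\le T$. Let $v^{\mathrm{h}}_a=\mu(a)$ for the heavy atoms of $A$, and $v^{\mathrm{h}}_a=0$ otherwise.

**Lemma B.3.** *There is $v\in v^{\mathrm{h}}+\mathcal Q$ such that $|\langle w,\hat v-v\rangle|\le5\gamma T$ for all $w\in\mathcal W$.*

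*Proof.* Split $\hat v=\hat v^{\mathrm{l}}+\hat v^{\mathrm{h}}$ into its light and heavy parts. Given $w\in\operatorname{conv}\mathcal W$, choose $w'$ as in (8). We claim that $\langle w',\hat v^{\mathrm{l}}\rangle\le\sigma(w')+\gamma$. If $\sigma(w')>T$, this holds because $w'\le\mathbf1$. Otherwise it follows from (E3), since $A$ has at most one atom per band. Consequently,
$$\langle w,\hat v^{\mathrm{l}}\rangle\le\sigma(w')+\gamma+2\gamma T\le\sigma(w)+3\gamma T.$$
This says that $\max_{w\in\operatorname{conv}\mathcal W}\min_{v'\in\mathcal Q}\langle w,\hat v^{\mathrm{l}}-v'\rangle\le3\gamma T$. By the minimax theorem and the symmetry of $\mathcal W$, some $v^{\mathrm{l}}\in\mathcal Q$ satisfies $|\langle w,\hat v^{\mathrm{l}}-v^{\mathrm{l}}\rangle|\le3\gamma T$ for all $w\in\mathcal W$.

By (E2), $\|\hat v^{\mathrm{h}}-v^{\mathrm{h}}\|_1\le\gamma T/(1-\gamma)\le2\gamma T$. Take $v=v^{\mathrm{h}}+v^{\mathrm{l}}$. □

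Taking $w=\mathbf1$ gives $\|v\|_1\le\theta+6\gamma T\le T$. We now compare $G_{\hat\mu}(A)=P_{\hat\mu}(\hat v)$ with $P_\mu(v)$.

- In each polynomial, the degrees above $K$ contribute at most $\sum_{j>K}(2T)^j/j!$ in absolute value.
- In the remaining degrees, replacing $c_{\hat\mu}$ by $c_\mu$ changes the value by at most $\gamma e^{2T}$, by (E1).
- In degree $1\le j\le K$, replacing $\hat v$ by $v$ one argument at a time changes the value by at most $j2^jT^{j-1}\cdot5\gamma T/j!$, by Lemma B.3. These bounds sum to at most $10\gamma Te^{2T}$.

Therefore
$$G_{\hat\mu}(A)\ge P_\mu(v)-2\sum_{j>K}\frac{(2T)^j}{j!}-11\gamma Te^{2T}. \tag{9}$$

Next we round $v$ to a random configuration $A^\circ$. Keep the heavy atoms of $A$. Independently in each light band, select at most one atom, choosing $a$ with probability $v_a/\mu(a)$. Nonzero coefficients involve distinct coordinates, so (7) gives $\mathbb EG_\mu(A^\circ)=P_\mu(v)$. Moreover,
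$$\mathbb E|A^\circ|_\mu=\|v\|_1,\qquad\operatorname{Var}|A^\circ|_\mu\le\sum_{a\text{ light}}v_a\mu(a)\le\gamma T.$$
Taking expectations in Lemma B.1(ii) yields
$$P_\mu(v)\ge h_k^*-6\gamma T-\sqrt{\gamma T}-\frac{4T}{g-1}. \tag{10}$$

### B.6. Accuracy and Cost

Combine (9), (10), (E5) and (2), using $6\gamma T+\gamma\le\gamma Te^{2T}$. Every candidate then has an estimate of at least $h_k^*-\eta$.

Conversely, delete from $A^*$ its atoms of zero $\hat\mu$-mass. This leaves $G_{\hat\mu}$ unchanged, and by (E4) the result is a candidate. Its estimate is at most $h_k^*+2T/g+2\gamma\le h_k^*+\eta$. One run thus has error at most $\eta$ with probability at least $3/4$.

The laws $\hat\mu_i$ are independent and satisfy $\mathbb E\hat\mu_i=\mu_i$. Each vector drawn in step 2 therefore has unconditional law $\mu$, and needs $V_k$ evaluations in expectation. Abort a run and return $0$ if it would need more than $12gnV_k$ evaluations. By Markov's inequality, a run now fails with probability at most $1/4+1/12=1/3$.

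The median $\hat h$ of $O(\ln(1/\alpha))$ independent runs fails with probability at most $\alpha$. The statement about the slack follows from Proposition 2.1. □

## C. Proof of Theorem 2.9

Let $O(z)$ be the set of coordinates in which $z$ lies outside the support of the noisy version of $x$. That support is $[x_i-\lambda,x_i+\lambda]$ for uniform noise and $[x_i,x_i+1]$ for splitting noise. Almost surely, $O(z(s,D_y))=D_y$.

**Hiding an attack.** Take magnitudes $\delta_1,\dots,\delta_p$ with $p\le d$ and sum at most $r$, each at most $\min_i\max(x_i,1-x_i)$. Let $\pi'$ be the probability of at least $k$ successes in independent trials with probabilities $\kappa\delta_j$.

Assign the magnitudes to a uniformly random set $J$ of $p$ coordinates. Moving these coordinates towards their farther endpoints gives a point $y_J\in\mathcal Y$. Let $f_J(z)=0$ if $O(z)\subseteq J$ and $|O(z)|\ge k$, and let $f_J=f$ elsewhere. The smoothed value of $f_J$ at $y_J$ is at most $1-\pi'$. On $f_J$, the certifier therefore outputs $L>1-\pi'$ with probability at most $\alpha$.

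Fix the certifier's random choices and run it on $f$. Its queries do not depend on $J$. A query $z$ with $|O(z)|\ge k$ satisfies $O(z)\subseteq J$ with probability at most $(p/d)^k$. Unless this happens for some query, the runs on $f$ and $f_J$ coincide. Hence, on $f$,
$$\mathbb P(L>1-\pi')\le\alpha+n(p/d)^k. \tag{11}$$

It remains to choose magnitudes with $\pi'\ge\pi-\eta/2$ and $p\le1+2r+8\theta^2/\eta$. The latter implies $p\le1/(c\kappa)\le d$.

**Arbitrary $x$.** Take $p=\lceil2r+2\theta^2/\eta\rceil$ and $\delta_j=r/p\le1/2$. Le Cam's inequality gives $\pi'\ge1-\Pi_{k-1}(\theta)-\theta^2/p\ge\pi-\eta/2$.

**Vertices $x\in\{0,1\}^d$.** Start with the positive magnitudes of a point attaining $\tau_{k-1}$, and put $\delta=\min(1/2,\eta/(8\kappa\theta))$. While two magnitudes are at most $\delta$, replace them by their sum. All magnitudes stay at most 1, and at the end $p\le1+r/\delta\le1+2r+8\theta^2/\eta$.

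Apply Le Cam's inequality to the trials that took part in a merge. Their number of successes is within total variation distance $\kappa\delta\theta$ of a Poisson law before merging, and within $2\kappa\delta\theta$ of the same law afterwards. Thus $\pi'\ge\tau_{k-1}-\eta/2$.

**No box constraints.** Take $p=\lceil\theta+2\theta^2/\eta\rceil\le1/c$ and $\delta_j=r/p\le2\lambda$. Under uniform noise, each moved coordinate leaves the support independently with probability $\theta/p$. The proof of (11) applies unchanged, and Le Cam's inequality again gives $\pi'\ge\pi-\eta/2$.

For the statement about slack, take $f\equiv1$. Slack $\pi-\eta$ forces $L\ge1-\pi+\eta$ with probability at least $1-\alpha$. Comparing with (11) gives the bound on $n$. □

## D. Proof of Proposition 2.8

Take a graph on $\{1,\dots,d\}$ with adjacency matrix $Z$, and let $2\le p\le d$ and $x=0$. Set $f(z)=0$ if $\{i:z_i>1\}$ is an edge and $\max_iz_i\le1+2/p$. Set $f(z)=1$ otherwise.

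If $J$ is a $p$-clique, then $y=(2/p)\mathbf1_J$ lies in $\mathcal Y$ and satisfies $1-h(y)=\frac12(1-1/p)^{p-1}\ge1/(2e)$. Thus $h^*<0.82$.

Now suppose that all $p$-vertex subgraphs have density at most $0.01$. By averaging, any set of at most $2p$ vertices spans at most $0.02p^2$ edges. For $y\in\mathcal Y$, put $v_i=\min(y_i/2,1/p)$. Then $1-h(y)\le\frac12v^\top Zv$. Since $\sum_iv_i\le1$, the vector $v$ is a convex combination of vectors $\mathbf1_U/p$ with $|U|\le p$. Also, $\frac12\mathbf1_U^\top Z\mathbf1_{U'}$ is at most the number of edges in $U\cup U'$. Hence $h^*\ge0.98$.

Comparing $L$ with $0.85$ distinguishes the two cases with probability at least $1-\alpha$. □

## E. Standard Inequalities

**Hoeffding (1963).** A centered variable $X$ in an interval of length $R$ satisfies $\mathbb Ee^{tX}\le e^{t^2R^2/8}$. The mean of $n$ independent such variables exceeds $\gamma$ with probability at most $e^{-2n\gamma^2/R^2}$.

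**Chernoff.** A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb P(X\ge\mathbb EX+t)\le e^{-t^2/(2\mathbb EX+t)}$ for $t>0$. For $0<\gamma\le1$, it also satisfies $\mathbb P(|X-\mathbb EX|>\gamma\mathbb EX)\le2e^{-\gamma^2\mathbb EX/3}$.

**Le Cam (1960).** A sum of independent Bernoulli variables with means $q_i$ is within total variation distance $\sum_iq_i^2$ of the Poisson law with the same mean.

**Darroch (1964).** The law of such a sum is unimodal, and every mode differs from the mean by less than 1.
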